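# Second-order Taylor attention is the asymptotically optimal positive kernel for sufficiently noisy Gaussian recall

Claude

*Autonomous unpublished manuscript*

## Abstract

The Based architecture of Arora et al. (2024) stores its context in linear attention with a second-order Taylor feature map, which was selected by experiment. We ask how much better any other feature map could be. We study one linear attention head that stores Gaussian keys and receives a query with correlation $\rho$ to one of them.

For fixed $0<\rho\le\sqrt{2/3}$, we prove that every kernel with $D$ features and nonnegative attention scores has signal-to-noise recall capacity at most $(\frac23+o(1))\rho^4D$. The Taylor kernel attains this bound, constant included. For $\rho<\sqrt{2/3}$, every asymptotically optimal kernel is close in $L^2$ to the square of a bilinear form.

We also determine, up to $N^{o(1)}$ factors, how many state entries a head must touch per token to recall from $N$ pairs when its state has fixed relative precision. For $\rho\le1/3$, the dense Taylor head is optimal. For $\rho>1/3$, a larger state permits polynomially less traffic, and routed quadratic heads attain the whole tradeoff.

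## 1 Introduction

The feature map of a linear attention layer determines both the size of its state and how much it can recall. Arora et al. (2024) compare seven feature maps and build Based on the kernel $1+z+z^2/2$, where $z$ is a query-key inner product. They also prove that a recurrent model needs $\Omega(N)$ bits to recall from $N$ pairs.

That bound does not depend on the feature map, and experiments cover only finitely many candidates. This leaves a question: *could a higher-order, random or learned feature map recall more from a state of the same size?*

We answer it for a single head, Gaussian keys and queries that are noisy copies of a key, with correlation $\rho$. Call a kernel *positive* if its scores are never negative, so that they can be normalized to attention weights. Every map compared by Arora et al. has this property, apart from the identity.

1. **A sharp ceiling.** For $\rho\le\sqrt{2/3}\approx0.816$, no positive kernel with $D$ features has capacity above $(\frac23+o(1))\rho^4D$ (Theorem 3.1). The feature maps may be arbitrary functions, and the key dimension is unrestricted.
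2. **An essentially unique optimum.** The Taylor kernel meets the ceiling (Proposition 4.1). For $\rho<\sqrt{2/3}$, any kernel that meets it is asymptotically a squared bilinear form (Theorem 4.3).
3. **A threshold for throughput.** At fixed relative precision, sparse features can reduce state traffic polynomially if and only if $\rho>1/3$ (Theorem 5.1).

The main step is to integrate each row of the kernel against a Gaussian that is squeezed in the directions the row favors. Positivity makes the integral nonnegative, and low rank makes all but two terms of its Hermite expansion negligible. As a result, the kernel must put at least half as much energy into its mean as into its useful quadratic part.

## 2 Preliminaries and Related Work

**Noisy associative recall.** The keys $k_1,\dots,k_N\sim\mathcal N(0,I_m)$ and the uniform signs $v_1,\dots,v_N$ are independent, and $N\ge2$. For a uniform index $i$ and fresh $g\sim\mathcal N(0,I_m)$, the query is
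$$q=\rho k_i+\sqrt{1-\rho^2}\,g,$$
and the correct answer is $v_i$. Vector values are handled coordinatewise. Throughout, $0<\rho<1$ is fixed. Our impossibility results hold for every $m$, and our constructions take $m$ large enough.

**Linear attention.** A *head* with $D$ features is a pair of measurable maps $\phi,\psi:\mathbb R^m\to\mathbb R^D$ (Katharopoulos et al., 2020). Its kernel, state and output are
$$K(x,y)=\phi(x)^\top\psi(y),\qquad S=\sum_j\psi(k_j)v_j,\qquad \hat v=\phi(q)^\top S .$$
The head is *positive* if $K\ge0$ pointwise. Individual features may have either sign. A *normalized* head divides $\hat v$ by $\sum_jK(q,k_j)$.

**Capacity.** Let $(X,Y)$ have the law of $(q,k_i)$, and let $Y'$ be an independent key. Write $\|K\|^2=\mathbb E K(X,Y')^2$. For $0<\|K\|<\infty$, define
$$\operatorname{Cap}(K)=\frac{(\mathbb E K(X,Y))^2}{\|K\|^2}.$$
This is the number of distractors at which interference equals signal. Since the values are independent,
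$$\operatorname{err}(K):=\mathbb E(\hat v-v_i)^2=\mathbb E(K(X,Y)-1)^2+(N-1)\|K\|^2\ \ge\ \frac1{1+\operatorname{Cap}(K)/(N-1)}.\tag{1}$$
The inequality follows by applying Jensen's inequality and minimizing over $\mathbb E K(X,Y)$. In the excluded cases $\|K\|=0$ and $\|K\|=\infty$, the error is $1$ and $\infty$ respectively.

**Recall by particular kernels.** Signal-to-noise analysis of outer-product memories goes back to Kohonen (1972). Zhong et al. (2025) compute this ratio for several attention kernels with exact queries. The closest work is that of Ghriss and Chakraborty (2026). They study feature maps into symmetric cones and show that a quadratic lift raises capacity from linear to quadratic in the key dimension. These works evaluate specific families. To our knowledge, neither the optimum over all positive kernels nor the form of the optimizers was known.

**Lower bounds.** Rux et al. (2026) bound a different notion of capacity through the rank of the attention matrix. Opazo (2026) proves exponential feature lower bounds for positive kernels on a worst-case minimum inner product task. In our setting, rank alone gives only $\operatorname{Cap}\le1+\rho^2(D-1)$.

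**Techniques.** Hermite expansions of squeezed Gaussians appear in the low-degree analysis of spiked Wishart models (Bandeira et al., 2020). Section 5 adapts two ideas from near neighbor search: lower bounds by hypercontractivity (Panigrahy et al., 2010; Andoni et al., 2017) and threshold filters (Kanerva, 1988; Becker et al., 2016).

## 3 The Price of Positivity: A Ceiling on Recall

Our main result bounds the capacity of all positive kernels at once. All proofs are in Appendix A.

**Theorem 3.1.** *Every positive kernel with $D$ features satisfies*
$$\operatorname{Cap}(K)\le\Big(\max\{\tfrac23\rho^4,\ \rho^6\}+o(1)\Big)D\qquad(D\to\infty).$$
*The $o(1)$ term depends only on $\rho$ and $D$. For $\rho\le\sqrt{2/3}$, the maximum equals $\frac23\rho^4$.*

Two simpler bounds hold at every $D$.

**Proposition 3.2.** *Every kernel with $D$ features has $\operatorname{Cap}(K)\le1+\rho^2(D-1)$, with equality for $K=1+\rho\sum_{r<D}x_ry_r$. Every positive kernel also has $\operatorname{Cap}(K)\le(1+\rho D^{1/4})^4$.*

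Positivity thus has two costs. A factor $\rho^2$ is lost because a positive kernel cannot draw its signal from linear correlations. For $\rho\le\sqrt{2/3}$, a further factor $2/3$ is lost to the mean needed to keep the quadratic part nonnegative.

## 4 The Taylor Feature Map

Project queries and keys onto $d'\le m$ coordinates, and put
$$K_{\rm T}(x,y)=1+z+\tfrac12z^2,\qquad z=\sum_{r\le d'}x_ry_r .$$
This kernel is positive and has $D=(d'+1)(d'+2)/2$ features, the count used by Arora et al.

### 4.1 Attaining the Ceiling

**Proposition 4.1.** *As $d'\to\infty$, $\operatorname{Cap}(K_{\rm T})=(\frac23+o(1))\rho^4D$.*

This determines the memory-recall curve of a positive head. Let $\Phi$ be the standard normal distribution function.

**Corollary 4.2.** *Let $\rho\le\sqrt{2/3}$, let $N\to\infty$ with $D/N\to\alpha\in(0,\infty)$, and put $s=\frac23\rho^4\alpha$. Consider any sequence of positive heads with $D$ features.*

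1. *The unnormalized output has $\operatorname{err}(K)\ge\frac1{1+s}-o(1)$.*
2. *Let $\sigma(x)^2=\mathbb E K(x,Y')^2$. Suppose that $0<\sigma<\infty$ almost everywhere and $\mathbb E\,(K(X,Y')/\sigma(X))^3=o(\sqrt N)$. Then the sign of the output, normalized or not, is correct with probability at most $\Phi(\sqrt s)+o(1)$.*

*A scalar multiple of the Taylor kernel attains both bounds.*

The third-moment condition limits the influence of any single distractor. It holds whenever $K(x,\cdot)$ is a polynomial of bounded degree.

*Remark.* Part 1 also covers positive kernels $K_j$ that depend on the position $j$, as with a fixed decay. One may further add to the output any function of the query and the last $w=o(N)$ pairs, such as a parallel sliding window head. The values outside the window are still independent signs, so the error is at least $\frac1N\sum_{j\le N-w}\operatorname{err}(K_j)$.

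### 4.2 Uniqueness

*Could a very different kernel tie with Taylor?* Asymptotically it cannot.

**Theorem 4.3.** *Let $\rho<\sqrt{2/3}$. Let $K_n$ be positive kernels with $D_n\to\infty$ features, $\|K_n\|=1$ and $\operatorname{Cap}(K_n)/D_n\to\frac23\rho^4$. Then there are matrices $W_n$ such that*
$$\big\|K_n(x,y)-(y^\top W_nx)^2\big\|\to0 .$$

The hypothesis puts no structure on the feature maps. Linear query and key projections followed by squaring emerge from optimality alone.

## 5 Efficient State Access

A dense head touches its whole state at every token. A head with sparse features could keep a larger state and touch less of it. We measure this by the *traffic*
$$\tau=\mathbb E|\operatorname{supp}\phi(X)|+\mathbb E|\operatorname{supp}\psi(Y)|,$$
which counts state accesses but not the cost of computing features.

To model relative precision $\eta\in(0,1]$, we read each entry $S_r$ as $S_r(1+\eta\xi_r)$. The $\xi_r$ are independent of each other and of the data, with mean $0$ and variance $1$. Let $\operatorname{err}_\eta$ be the resulting mean squared error of the unnormalized head.

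**Theorem 5.1.** *Put $n=\eta^2(N-1)$ and $\theta=\frac{2(1-\rho)}{1+\rho}$. Every head with $\operatorname{err}_\eta\le\frac14$, positive or not, satisfies*
$$\tau\ge n\quad\text{if }\rho\le\tfrac13,\qquad\qquad D^{1-\theta}\tau^{\theta}\ge n\ \text{ and }\ \tau\ge n^{\frac{1-\rho}{2\rho}}\quad\text{if }\rho>\tfrac13 .$$
*Conversely, for every $\lambda\in[0,1]$ and large enough $m$, there are positive heads with $\operatorname{err}_\eta\to0$ as $N\to\infty$ and*
$$D\le N^{1+\lambda\frac{1-\rho}{\rho}+o(1)},\qquad \tau\le N^{1-\lambda\frac{3\rho-1}{2\rho}+o(1)} .$$

For fixed $\eta$, the exponents match. When $\rho\le1/3$, the dense choice $\lambda=0$ is optimal. When $\rho>1/3$, every $\lambda$ gives $D^{1-\theta}\tau^\theta=N^{1+o(1)}$, and $\lambda=1$ reaches the lower limit on $\tau$. The construction routes each token to a subset of quadratic heads through threshold gates.

## 6 Conclusion

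For Gaussian keys and $\rho\le\sqrt{2/3}$, no positive feature map improves on the asymptotic capacity of Based's by even a constant factor. More capacity per state entry requires leaving the class, for example by subtracting heads.

For $\sqrt{2/3}<\rho<1$, our bounds differ by the factor $\frac32\rho^2$, and we do not know the optimum. The constant $2/3$ does fail for exact queries, where hashing into $D$ equally likely cells has capacity $D$. The sharp constant is asymptotic in $D$, and our results do not cover deep stacks or state-dependent updates such as the delta rule.

## A Theoretical Results

### A.1 Notation

Let $\gamma=\mathcal N(0,I_m)$, and let $P_k$ project $L^2(\gamma)$ onto the span of the Hermite polynomials of degree exactly $k$. We identify a kernel with the operator $(Kf)(x)=\mathbb E K(x,Y')f(Y')$. Then $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the Hilbert–Schmidt norm and inner product, and a kernel with $D$ features has rank at most $D$.

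We use four standard facts (Janson, 1997; O'Donnell, 2014, Chapters 9–11).

* **(F1)** If $X,Y$ have correlation $r\in(-1,1)$, then $\mathbb Ef(X)g(Y)=\sum_kr^k\langle P_kf,P_kg\rangle$.
* **(F2)** For $f\in L^2(\gamma)$, write $\mathbb E[f(Y)e^{u\cdot Y-|u|^2/2}]=\sum_k\langle F_k,u^{\otimes k}\rangle$ with symmetric tensors $F_k$. Then $P_kf$ is a linear function of $F_k$, and $\|P_kf\|^2=k!\,\|F_k\|^2$. For $F_2=A$, we have $P_2f=y^\top Ay-\operatorname{tr}A$.
* **(F3)** A polynomial $h$ of degree at most $k$ satisfies $\|h\|_p\le(p-1)^{k/2}\|h\|_2$ for $p\ge2$. It also satisfies $\|h\|_2\le e^k\|h\|_1$ and $\mathbb E|\nabla h|^2\le k\operatorname{Var}h$.
* **(F4)** At correlation $\rho$, $\mathbb Ef(X)g(Y)\le\|f\|_{1+\rho}\|g\|_{1+\rho}$.

Capacity is scale invariant, so in Sections A.2–A.4 and A.6 we take $\|K\|=1$. Put
$$c_k=\operatorname{tr}(KP_k),\qquad w_k=\|KP_k\|,\qquad \bar K(x)=\mathbb E K(x,Y').$$
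Then $\sum_kw_k^2=1$ and $w_0=\|\bar K\|_2$. Applying (F1) to the singular value decomposition of $K$ shows that the mean of $K$ at correlation $r$ is
$$F(r)=\sum_kr^kc_k .$$
In particular, $\operatorname{Cap}(K)=F(\rho)^2$.

### A.2 The Spectral Bounds

For $\ell\in\mathbb N\cup\{\infty\}$, let $\Pi$ be the orthogonal projection onto the range of $P_{\le\ell}K$, and put $D_k=\|\Pi P_k\|^2$. Then $\sum_kD_k\le D$ and $\Pi K=P_{\le\ell}K$. Hence, for $k\le\ell$,
$$c_k=\operatorname{tr}(P_k\Pi K)=\langle KP_k,\Pi P_k\rangle,\qquad |c_k|\le\sqrt{D_k}\,w_k.\tag{2}$$
Taking $\ell=\infty$ gives $\sum_k|c_k|\le\sqrt D$.

*Proof of Proposition 3.2.* Take $\ell=\infty$. Since $D_0\le1$, (2) and Cauchy–Schwarz give
$$F(\rho)^2\le\sum_k\rho^{2k}D_k\le1+\rho^2(D-1).$$
For $K=1+\rho\sum_{r<D}x_ry_r$, both $\mathbb EK(X,Y)$ and $\|K\|^2$ equal $1+\rho^2(D-1)$, so equality holds.

If $K\ge0$, then for $0<r<1$,
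$$0\le F(-r)\le1-rc_1+r^2\sqrt D .$$
Letting $r\to D^{-1/4}$ yields
$$c_1\le2D^{1/4}.\tag{3}$$
Thus $0\le F(\rho)\le1+2\rho D^{1/4}+\rho^2\sqrt D=(1+\rho D^{1/4})^2$. ∎

### A.3 The Squeezed Gaussian Test

We first expand the test density.

**Lemma A.1.** *For symmetric $B$ with $\|B\|_{\rm op}<1$, let $L_B$ be the density of $\mathcal N(0,I-B)$ relative to $\gamma$. There are linear maps $\mathcal I_j$ of norm at most $1$, independent of $B$, such that in $L^2(\gamma)$*
$$L_B=1-\tfrac12(y^\top By-\operatorname{tr}B)+\sum_{j\ge2}\mathcal I_j(B^{\otimes j}).$$
*If $\|B\|_{\rm op}\le1-\varepsilon$ and $\|B\|_F\le1/\varepsilon$, then $\|\mathcal I_j(B^{\otimes j})\|\le C_\varepsilon(1+\varepsilon)^{-j}$, where $C_\varepsilon$ depends only on $\varepsilon$.*

*Proof.* Gaussian integration gives
$$\|L_B\|^2=\det(I-B^2)^{-1/2},\qquad \mathbb E\big[L_B(Y)e^{u\cdot Y-|u|^2/2}\big]=e^{-u^\top Bu/2}.$$
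So in (F2) the odd tensors vanish, and $F_{2j}=(-\frac12)^j\operatorname{Sym}(B^{\otimes j})/j!$. This gives the expansion, with $\|\mathcal I_j\|\le\sqrt{(2j)!}/(2^jj!)\le1$.

For the last claim, put $B'=(1+\varepsilon)B$, so that $\|B'\|_{\rm op}\le1-\varepsilon^2$. By homogeneity, $\|\mathcal I_j(B^{\otimes j})\|\le(1+\varepsilon)^{-j}\|L_{B'}\|$. Finally,
$$\log\|L_{B'}\|^2\le\frac{\|B'\|_F^2}{2(1-\|B'\|_{\rm op}^2)},$$
which is bounded in terms of $\varepsilon$. ∎

The next lemma is where positivity and rank interact.

**Lemma A.2.** *Let $K\ge0$ have rank at most $D$ and $\|K\|=1$. Let*
$$G(x,y)=y^\top A(x)y-\operatorname{tr}A(x),$$
*where $A(x)$ is symmetric with polynomial entries of degree at most $\ell$. Suppose $\|G\|\le1$ and $\|G\|_{\rm op}\le D^{-1/2}$. Then*
$$\langle K,G\rangle\le2\,\mathbb E\big[\bar K(X)\|A(X)\|_{\rm op}\big]+\Delta_\ell(D).$$
*Here $\Delta_\ell(D)$ depends only on $\ell$ and $D$, and tends to $0$ as $D\to\infty$ for each fixed $\ell$.*

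*Proof.* Fix $0<\varepsilon<\frac12$, and set
$$t(x)=\frac{1-\varepsilon}{2\,(\|A(x)\|_{\rm op}+\varepsilon\|A(x)\|_F+\varepsilon)},\qquad B(x)=2t(x)A(x).$$
Then $\|B\|_{\rm op}\le1-\varepsilon$, $\|B\|_F\le1/\varepsilon$ and $t\le1/(2\varepsilon)$. Since $\mathbb E\|A\|_F^2=\|G\|^2/2\le\frac12$, we also have $\|1/t\|_2\le7$. Define kernels
$$H_j(x,\cdot)=\frac{\mathcal I_j(B(x)^{\otimes j})}{t(x)}=2^jt(x)^{j-1}\,\mathcal I_j(A(x)^{\otimes j}).$$
By Lemma A.1,
$$|\langle K,H_j\rangle|\le\|H_j\|\le7C_\varepsilon(1+\varepsilon)^{-j}.\tag{4}$$

**Using positivity.** For almost every $x$, we have $\langle K(x,\cdot),L_{B(x)}\rangle\ge0$. The quadratic term of $L_{B(x)}$ is $-t(x)G(x,\cdot)$. Divide by $t(x)$ and average over $x$, using (4) to exchange the sum and the expectation:
$$\langle K,G\rangle\le\mathbb E[\bar K/t]+\sum_{j\ge2}\langle K,H_j\rangle.\tag{5}$$
Since $\|\bar K\|_2\le1$, the first term is at most $2\,\mathbb E[\bar K\|A\|_{\rm op}]+O(\varepsilon)$, with an absolute constant.

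**Using rank.** Let $\Pi'$ project onto the row space of $K$, so that $K=K\Pi'$. Let $\Sigma_j$ be the second moment matrix of the random vector $A(X)^{\otimes j}$. The matrix $\mathcal I_j^*\Pi'\mathcal I_j$ is a contraction of rank at most $D$. Therefore
$$\langle K,H_j\rangle^2\le\|H_j\Pi'\|^2\le4\varepsilon^{2-2j}\operatorname{tr}(\Sigma_j\,\mathcal I_j^*\Pi'\mathcal I_j)\le4\varepsilon^{2-2j}\sqrt D\,\|\Sigma_j\|_F .$$

Let $X'$ be an independent copy of $X$, and put $p=\langle A(X),A(X')\rangle$. Then $\|\Sigma_j\|_F^2=\mathbb Ep^{2j}$. By (F2), $2p$ is the kernel of $GG^*$, so
$$\|p\|_2\le\|G\|_{\rm op}\|G\|\le D^{-1/2}.$$
As $p$ has degree at most $2\ell$, (F3) gives $\|\Sigma_j\|_F=\|p\|_{2j}^j\le(2j)^{\ell j}D^{-j/2}$. Hence
$$|\langle K,H_j\rangle|\le2\varepsilon^{1-j}(2j)^{\ell j/2}D^{(1-j)/4}.\tag{6}$$

For each $j\ge2$, the bound (6) tends to $0$ as $D\to\infty$. The bound (4) is summable and independent of $D$. By dominated convergence, the sum in (5) tends to $0$, uniformly in $K$, $G$ and $m$. Now let $\varepsilon\to0$. ∎

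### A.4 Proof of Theorem 3.1

Choose $\ell=\ell(D)\to\infty$ slowly enough that $\Delta_\ell(D)\to0$, and take $\Pi$ as in Section A.2. Put
$$G=\frac{\Pi P_2}{\sqrt D},\qquad\delta=\|G\|^2=\frac{D_2}D,\qquad c=\langle K,G\rangle=\frac{c_2}{\sqrt D},\qquad w_+^2=\sum_{k\ge3}w_k^2 .$$
If $(f_r)$ is an orthonormal basis of the range of $\Pi$, then $G(x,y)=D^{-1/2}\sum_rf_r(x)(P_2f_r)(y)$. Each $f_r$ is a polynomial of degree at most $\ell$. So $G$ satisfies the hypotheses of Lemma A.2, with $\mathbb E\|A\|_F^2=\delta/2$.

Equation (2) and Lemma A.2 now give two bounds on $c$:
$$c\le\sqrt\delta\,w_2,\qquad c\le2\,\mathbb E[\bar K\|A\|_{\rm op}]+o(1)\le\sqrt{2\delta}\,w_0+o(1).\tag{7}$$
Average them with weights $\frac23$ and $\frac13$, and apply Cauchy–Schwarz:
$$c\le\sqrt{2\delta/3}\,\sqrt{w_0^2+w_2^2}+o(1).\tag{8}$$

By (3), degrees $0$ and $1$ contribute at most $1+2D^{1/4}$ to $F(\rho)$. Degrees above $\ell$ contribute at most $\rho^\ell\sqrt D$. For degrees $3,\dots,\ell$ we use (2). Altogether,
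$$\frac{F(\rho)}{\sqrt D}\le\rho^2c+\rho^3\sqrt{1-\delta}\,w_++o(1)\le\Big(\tfrac23\rho^4\delta+\rho^6(1-\delta)\Big)^{1/2}+o(1).\tag{9}$$
The last step uses (8), Cauchy–Schwarz and $w_0^2+w_2^2+w_+^2\le1$. Since $F(\rho)\ge0$, squaring proves the theorem. ∎

### A.5 Proofs of Proposition 4.1 and Corollary 4.2

For independent arguments, $z$ is symmetric with $\mathbb Ez^2=d'$ and $\mathbb Ez^4=3d'(d'+2)$. Hence $\|K_{\rm T}\|^2\sim\frac34d'^2$.

For correlated arguments, $z/d'\to\rho$ in $L^4$, so $K_{\rm T}(X,Y)/(\frac12\rho^2d'^2)\to1$ in $L^2$. Thus $\operatorname{Cap}(K_{\rm T})\sim\rho^4d'^2/3\sim\frac23\rho^4D$, which proves Proposition 4.1.

Part 1 of the corollary follows from (1) and Theorem 3.1.

For part 2, condition on $(q,k_i,v_i)$. The $N-1$ distractor terms are then independent, identically distributed and centered, with variance $\sigma(q)^2$. By the Berry–Esseen theorem and the moment condition, the sign is correct with probability
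$$\mathbb E\,\Phi\!\left(\frac{K(X,Y)}{\sigma(X)\sqrt{N-1}}\right)+o(1).\tag{10}$$
The kernel $K/\sigma$ is positive, has $D$ features and has norm $1$. By Theorem 3.1, the argument of $\Phi$ has mean at most $\sqrt s+o(1)$. Since $\Phi$ is concave on $[0,\infty)$, Jensen's inequality gives the bound.

For attainment, take the largest $d'$ with $(d'+1)(d'+2)/2\le D$. Scale $K_{\rm T}$ so that its mean at $(X,Y)$ is $\beta=s/(1+s)$. Its error tends to $(1-\beta)^2+\beta^2/s=1/(1+s)$.

Before scaling, $\sigma(x)^2=1+2|x|^2+\frac34|x|^4$, where $|x|$ is taken over the $d'$ retained coordinates. So the argument of $\Phi$ in (10) tends to $\sqrt s$ in probability. The moment condition follows from (F3). ∎

### A.6 Proof of Theorem 4.3

We keep the notation of Section A.4 and drop the index $n$.

**Step 1: the kernel is a constant plus a biquadratic part.** Since $\rho^6<\frac23\rho^4$, asymptotic equality in (9) forces $\delta\to1$ and then $c\to\sqrt{2/3}$. By (7) and $\sum_kw_k^2=1$, it follows that $w_2^2\to\frac23$ and $w_0^2\to\frac13$. In particular,
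$$\|KP_2-\sqrt{2/3}\,G\|^2=w_2^2-2\sqrt{2/3}\,c+\tfrac23\delta\to0 .$$

The operator $K_{22}=P_2KP_2$ has rank at most $D$ and trace $c\sqrt D$, so $\|K_{22}\|\ge c$. Hence $\|KP_2-K_{22}\|^2=w_2^2-\|K_{22}\|^2\to0$. Thus $K-K_{22}$ is within $o(1)$ of $\bar K(x)$ in $L^2$.

The transposed kernel also satisfies the hypotheses, so $K-K_{22}$ is likewise within $o(1)$ of a function of $y$ alone. The two arguments are independent, so $\operatorname{Var}\bar K\to0$. As $\bar K\ge0$, we conclude that $\bar K\to1/\sqrt3$ in $L^2$.

**Step 2: each row is a square.** Write $\sqrt3K_{22}(x,y)=y^\top Q(x)y-\operatorname{tr}Q(x)$, where $Q(x)$ is symmetric and its entries lie in the range of $P_2$. Step 1 gives
$$\mathbb E\|Q-\sqrt2A\|_F^2\to0,\qquad\mathbb E\|Q\|_F^2\to1 .$$
The operator norm bound in (7) then gives $\mathbb E\|Q\|_{\rm op}\ge1-o(1)$.

Choose measurably a unit eigenvector $e(x)$ for an eigenvalue of $Q(x)$ of largest modulus. Let $\varsigma(x)\in\{\pm1\}$ be the sign of that eigenvalue. Then
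$$\mathbb E\|Q-\varsigma ee^\top\|_F^2=\mathbb E\big[\|Q\|_F^2-2\|Q\|_{\rm op}+1\big]\to0 .$$
So $\sqrt3K$ is within $o(1)$ of $1+\varsigma((e\cdot y)^2-1)$.

When $\varsigma=-1$, this row is $2-(e\cdot y)^2$, whose negative part has a fixed positive norm. Since $K\ge0$, we must have $\Pr[\varsigma=-1]\to0$. Therefore
$$\mathbb E\|Q-ee^\top\|_F^2\to0,\qquad\|\sqrt3K-(e(x)\cdot y)^2\|\to0.\tag{11}$$

**Step 3: $e(x)$ is linear up to sign.** Write $Q(x)=\mathcal Q(x,x)-Q_0$, with $\mathcal Q$ symmetric and bilinear and $Q_0$ constant. Let $X,X'$ be independent standard Gaussians. Then $X_\pm=(X\pm X')/\sqrt2$ are also independent standard Gaussians, and
$$Q(X_+)+Q(X_-)=Q(X)+Q(X'),\qquad Z:=Q(X_+)-Q(X_-)=2\mathcal Q(X,X').$$
Let $e,e',e_\pm$ be the values of $e(\cdot)$ at $X,X',X_\pm$. Write $\approx$ when the Euclidean or Frobenius norm of the difference tends to $0$ in probability.

Since $\mathbb EQ=0$, (11) gives $\mathbb E(e\cdot e')^2=\|\mathbb Eee^\top\|_F^2\to0$. So $e\cdot e'\approx0$, and likewise $e_+\cdot e_-\approx0$. From $Z\approx e_+e_+^\top-e_-e_-^\top$ we get
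$$Z^3\approx Z,\qquad Z^2\approx e_+e_+^\top+e_-e_-^\top\approx ee^\top+e'e'^\top .$$
Consequently,
$$|Ze'|\approx1,\qquad Ze'\approx(e^\top Ze')\,e+(e'^\top Ze')\,e' .$$

We show that the last coefficient vanishes. The quartic $h(x)=\|Q(x)\|_F^2$ tends to $1$ in $L^1$ by (11), so (F3) gives $\mathbb E|\nabla h|^2\to0$. Hence
$$e'^\top Ze'\approx\langle Q(X'),Z\rangle=\tfrac12\nabla h(X')\cdot X\approx0 .$$
It follows that $\min_\pm|Ze'\pm e|\approx0$.

By Fubini's theorem, we can fix a value $x'$ of $X'$ for which this still holds over $X$. The map $Wx=2\mathcal Q(x,x')e(x')$ is linear, and
$$M:=(WX)(WX)^\top-ee^\top\approx0 .$$

The quadratic polynomial $|WX|^2$ tends to $1$ in probability. By (F3) and the Paley–Zygmund inequality, each of its moments stays bounded, so $\mathbb E\|M\|_F^2\to0$. Since $M$ has rank at most $2$,
$$\mathbb E(Y'^\top MY')^2=\mathbb E\big[2\|M\|_F^2+(\operatorname{tr}M)^2\big]\le4\,\mathbb E\|M\|_F^2\to0 .$$
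Together with (11), this proves the theorem with $W_n=3^{-1/4}W$. ∎

### A.7 Proof of Theorem 5.1

Put $\nu_r=\|\phi_r\|_2\|\psi_r\|_2$. Independence of the read errors and of the values gives
$$\operatorname{err}_\eta=\operatorname{err}(K)+\eta^2\sum_r\mathbb E[\phi_r(X)^2\psi_r(Y)^2]+n\sum_r\nu_r^2 .\tag{12}$$

**Lower bounds.** If $\operatorname{err}_\eta\le\frac14$, then $\sum_r\nu_r^2\le1/(4n)$. Also $\mathbb E|K(X,Y)-1|\le\frac12$, so $\mathbb E\min\{|K(X,Y)|,1\}\ge\frac12$.

Let $\pi_r=(\Pr[\phi_r\ne0]\Pr[\psi_r\ne0])^{1/2}$. Then $\pi_r\le1$ and $\sum_r\pi_r\le\tau/2$. For $0<p\le1$, we have $\min\{|K|,1\}\le\sum_r|\phi_r\psi_r|^p$. Apply (F4) to each term, followed by Hölder's inequality on the supports:
$$\tfrac12\le\sum_r\nu_r^p\,\pi_r^{\,2/(1+\rho)-p}.\tag{13}$$

Taking $p=1$ and using Cauchy–Schwarz gives $n\le\sum_r\pi_r^\theta$. If $\rho\le\frac13$, then $\theta\ge1$ and this sum is at most $\tau$. If $\rho>\frac13$, then $\theta<1$ and the sum is at most $D^{1-\theta}\tau^\theta$.

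For $\rho>\frac13$, we may also take $p=\theta$ in (13). The exponent of $\pi_r$ becomes $1-\theta/2$, so Hölder's inequality gives
$$\tfrac12\le(4n)^{-\theta/2}(\tau/2)^{1-\theta/2}.$$
Therefore $\tau\ge n^{\theta/(2-\theta)}=n^{(1-\rho)/(2\rho)}$.

**Construction.** First let $\lambda>0$. Fix $0<\kappa<\lambda$, and set
$$a=N^{-\lambda(1+\rho)/(2\rho)},\qquad U=\lceil N^{\lambda/\rho+\kappa}\rceil,\qquad d'=\lceil N^{(1-\lambda)/2+\kappa}\rceil .$$
Use $d'$ coordinates to form $z$ as in Section 4, and $U$ other coordinates as gates. A gate is open when its coordinate exceeds $b$, where $1-\Phi(b)=a$.

Let $J$ be the probability that a given gate is open in both $X$ and $Y$. Integrating the bivariate density over $[b,b+1]^2$ and using $a\le e^{-b^2/2}$ gives
$$J\ge e^{-b^2/(1+\rho)-O(b)}\ge N^{-\lambda/\rho-o(1)} .$$

Let $\chi(x,y)$ count the gates open in both arguments, and define the positive kernel
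$$K=\beta\,\chi\,z^2,\qquad\beta=(UJ\rho^2d'^2)^{-1}.$$
Each feature is a gate indicator times a quadratic monomial. So $D=Ud'(d'+1)/2$ and $\tau=2aD$. These have the claimed exponents, increased by $3\kappa$.

At $(X,Y)$, the count $\chi$ is binomial with mean $UJ\to\infty$ and is independent of $z$. Hence $K(X,Y)\to1$ in $L^2$. At $(X,Y')$, the count has mean $Ua^2=o(1)$ and second moment $O(Ua^2)$. Thus
$$N\|K\|^2=O(N\beta^2Ua^2d'^2)=O\!\left(\frac{Na^2}{UJ^2d'^2}\right)\le N^{-3\kappa+o(1)}.$$

For the precision terms, observe that
$$\sum_r\phi_r(x)^2\psi_r(y)^2\le2\beta^2\chi(x,y)\Big(\sum_{j\le d'}x_j^2y_j^2\Big)^2 .$$
The last two terms of (12) are therefore $O(\beta^2UJd'^2)$ and $O(N\beta^2Ua^2d'^2)$, and both tend to $0$.

For $\lambda=0$, omit the gates. The same estimates apply with $U=a=J=\chi=1$ and $d'=\lceil N^{1/2+\kappa}\rceil$, and the interference is $O(N^{-2\kappa})$. In both cases, letting $\kappa\to0$ slowly with $N$ completes the proof. ∎
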